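# Sharp Safety Factors for Simulation-Based Tuning of Group Lasso Regularized Rank Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized Wilcoxon rank regression can be tuned by simulating its score under a random permutation and multiplying an upper quantile by a safety factor, usually $1.01$. The simulation presumes exchangeable errors. We ask whether a fixed safety factor can protect against arbitrary heteroscedasticity, and we find the smallest one. For bounded designs the threshold is $\sqrt3$. Above it, the usual error rate holds for independent errors with different laws. Below it, the estimator can be inconsistent in prediction under Gaussian errors with just two variances. Over all designs, the threshold for dominating the score is $2$, and no rank loss with a continuous score function does better. For symmetric errors, which may be dependent, we prove an exact finite-sample version: their centered rank vector is dominated in convex order by $2-1/\lceil n/2\rceil$ times that of a uniform permutation, and this constant is optimal for every $n$.

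## 1 Introduction

We observe a response $y\in\mathbb R^n$ from the model
$$y=X\beta^*+\epsilon,$$
where $X\in\mathbb R^{n\times p}$ is a fixed design with rows $X_i$. A group sparse $\beta^*$ can be estimated robustly by
$$\hat\beta\in\arg\min_\beta\ \{L(X\beta-y)+\lambda\Psi(\beta)\},\tag{1}$$
where
$$L(s)=\frac1{n(n-1)}\sum_{i\ne j}|s_i-s_j|,\qquad \Psi(\beta)=\sum_{l=1}^g w_l\|\beta_{\mathcal G_l}\|_2 .$$
Here $L$ is the Wilcoxon rank loss (Jaeckel, 1972), the groups $\mathcal G_l$ partition $\{1,\dots,p\}$, and $w_l>0$. Since $L$ ignores constants, we take the columns of $X$ to be centered. The score at $\beta^*$ is
$$S_n=-\frac{2}{n(n-1)}X^\top\xi,\qquad \xi_i=\xi_i(\epsilon)=\sum_{j}\operatorname{sign}(\epsilon_i-\epsilon_j).$$

The parameter $\lambda$ should dominate the dual norm $\Psi^d(S_n)=\max_l\|(S_n)_{\mathcal G_l}\|_2/w_l$. For i.i.d. continuous errors, $\xi$ has the law of $\xi^\circ=2r-(n+1)\mathbf 1$, where $r$ is a uniform permutation. Wang et al. (2020), for the Lasso, and Lin et al. (2025), for the group Lasso, therefore choose
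$$\lambda^*=c_0Q,\tag{2}$$
where $Q$ is the $(1-\alpha_0)$-quantile of $\Psi^d(S_n)$ with $\xi$ replaced by $\xi^\circ$. Lin et al. call $c_0$ a safety factor and suggest $c_0=1.01$ and $\alpha_0=0.1$.

If the errors have different laws, the simulated score has the wrong distribution. Rule (2) never looks at $y$, so it cannot detect this. *Is there a safety factor that protects against all heteroscedasticity, and what is the smallest one?*

Other losses handle heteroscedasticity in other ways. For least squares, one estimates penalty loadings from residuals (Belloni et al., 2012). For quantile regression, the score remains pivotal (Belloni and Chernozhukov, 2011). For ranks, the closest results concern a single statistic. With one binary covariate, unequal laws can inflate the variance of the Wilcoxon statistic by a factor approaching $3$ (Birnbaum and Klose, 1957; Pratt, 1964). Hájek (1968) bounds and linearizes a scalar rank statistic of independent variables. Evans et al. (2014) show that heteroscedasticity distorts the permutation calibration of Spearman's test. These results do not compare the maximum of many correlated group scores with its own simulated quantile. To our knowledge, no universal factor was known for (2).

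We show that there are two thresholds.

- **Bounded designs: $\sqrt3$.** Every $c_0>\sqrt3$ preserves the error rate of Lin et al. under independent errors with different laws (Theorems 2 and 4). Every $c_0<\sqrt3$ can make the estimator inconsistent in prediction (Theorem 5). The default $1.01$ can fail when half of the observations have twice the noise level of the rest.
- **Arbitrary designs: $2$.** Every $c_0>2$ dominates the score with asymptotic probability at least $1-3\alpha_0$, with no restriction on $p$, the groups or the leverages (Theorem 3). Replacing the quantile by a tail mean restores $1-\alpha_0$, and for symmetric errors this holds at every sample size (Theorem 1 and Corollary 1). No smaller factor works, even if the rank scores are changed (Proposition 1).

Section 2 gives the guarantees, and Section 3 proves the comparisons for independent errors. Section 4 establishes sharpness, and Section 5 concludes. Two proofs that follow standard lines are in the appendices.

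**Notation:** We write $U\le_{cx}U'$ if $E\phi(U)\le E\phi(U')$ for all convex $\phi$, and $[U]_c=U-EU$. The vectors $e_i$ form the standard basis. The vector $V$ is uniform on $[-1,1]^n$, and $\bar V$ is the average of its coordinates. The letter $C$ denotes absolute constants, and $\ell_g=\log(eg)$. Define the seminorm
$$N(x)=\frac2{n-1}\Psi^d(X^\top x)=\max_l\|M_lx\|_2,\qquad M_l=\frac{2X_{\mathcal G_l}^\top}{(n-1)w_l},$$
so that $\Psi^d(S_n)=N(\xi/n)$ and $N(\mathbf 1)=0$. Put $\mu=EN(V)$ and $\tau=\max_iN(e_i)$. We fix $0<\alpha_0\le1/4$. As in the theory of Lin et al., $Q$ is the exact quantile, that is, the least $t$ with $\operatorname{pr}(N(\xi^\circ/n)>t)\le\alpha_0$. The corresponding tail mean is
$$\bar Q=Q+\alpha_0^{-1}E\big(N(\xi^\circ/n)-Q\big)_+ .$$
It is simulated by averaging the largest fraction $\alpha_0$ of the draws.

## 2 Simulation-Based Tuning under Heteroscedastic Errors

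### 2.1 An Exact Comparison for Symmetric Errors

Call $\epsilon$ *sign-symmetric* if its law is unchanged when any of its coordinates changes sign. This covers independent symmetric errors with arbitrary laws. It also covers such errors multiplied by an independent vector of dependent random scales.

**Theorem 1.** *Let $n\ge2$ and $c_n=2-1/\lceil n/2\rceil$. If $\epsilon$ is sign-symmetric, then*
$$\xi(\epsilon)\le_{cx}c_n\,\xi^\circ .$$
*No smaller nonnegative constant has this property, even for independent errors.*

The proof conditions on magnitudes, as in Efron (1969), and uses a martingale for sampling without replacement, as in Serfling (1974). The key point is that both lead to expansions in the same orthogonal basis.

*Proof.* Let $G$ be an independent standard Gaussian vector. Then $\epsilon+tG$ is sign-symmetric, and $E(\xi(\epsilon+tG)\mid\epsilon)\to\xi(\epsilon)$ as $t\downarrow0$. By Jensen's inequality, we may therefore assume that the $|\epsilon_i|$ are positive and distinct.

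Condition on these magnitudes. Since $\xi^\circ$ is exchangeable, we may relabel so that they increase. The signs $\sigma_k$ of the errors are independent fair signs, and $\operatorname{sign}(\epsilon_k-\epsilon_j)=\sigma_k$ for $j<k$. Hence
$$\xi=\sum_{k=2}^n\sigma_kv_k,\qquad v_k=\sum_{j<k}(e_k-e_j).$$
The $v_k$ are the Helmert contrasts. They form an orthogonal basis of $\mathbf 1^\perp$, with $\|v_k\|_2^2=k(k-1)$. In this basis,
$$\xi^\circ=\sum_{k=2}^nd_kv_k,\qquad d_k=\frac1{k-1}\Big(\xi^\circ_k-\frac1k\sum_{j\le k}\xi_j^\circ\Big).$$

Let $\mathcal F_k$ be generated by $\xi^\circ_{k+1},\dots,\xi^\circ_n$. Because $\sum_j\xi_j^\circ=0$, it determines $d_{k+1},\dots,d_n$. Given $\mathcal F_k$, the variable $\xi_k^\circ$ is uniform on the unused values $a_1<\dots<a_k$, whose gaps are at least $2$. In particular, $E(d_k\mid\mathcal F_k)=0$.

Set $\chi=1$ if $\xi^\circ_k$ lies in the upper half of these values and $\chi=-1$ if it lies in the lower half, tossing a fair coin for a middle value. Then $\chi$ is conditionally fair and $E(d_k\mid\mathcal F_k,\chi)=m_k\chi$, where
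$$m_k=\frac{\sum_{j\le k/2}(a_{k+1-j}-a_j)}{k(k-1)}\ge\frac{2\lfloor k/2\rfloor\lceil k/2\rceil}{k(k-1)}=\frac1{c_k}\ge\frac1{c_n}.$$
For every convex $h:\mathbb R\to\mathbb R$, it follows that
$$E\big(h(c_nd_k)\mid\mathcal F_k\big)\ge\frac{h(c_nm_k)+h(-c_nm_k)}2\ge\frac{h(1)+h(-1)}2.\tag{3}$$

Take $\xi^\circ$ independent of the signs, and put
$$W_k=\sum_{2\le l\le k}\sigma_lv_l+c_n\sum_{l>k}d_lv_l .$$
Conditioning on $\mathcal F_k$ and $\sigma_2,\dots,\sigma_{k-1}$ and applying (3) gives $W_k\le_{cx}W_{k-1}$. Since $W_n=\xi$ and $W_1=c_n\xi^\circ$, the inequality follows.

For optimality, choose independent symmetric errors with $|\epsilon_n|>\max_{j<n}|\epsilon_j|$ almost surely. Then $|\xi_n|=n-1$, whereas $E|\xi^\circ_n|=(n-1)/c_n$. $\square$

**Corollary 1.** *For every design, every group structure and all sign-symmetric errors,*
$$\operatorname{pr}\big(\Psi^d(S_n)>c_n\bar Q\big)\le\alpha_0 .$$

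*Proof.* Theorem 1 gives $E(N(\xi/n)-c_nQ)_+\le\alpha_0c_n(\bar Q-Q)$. If $\bar Q=Q$, the probability is zero. Otherwise apply Markov's inequality. $\square$

### 2.2 Safety Factors for Independent Errors

We now drop symmetry and control $S_n-ES_n$. The condition $ES_n=0$ says that $\beta^*$ minimizes $E\{L(X\beta-y)-L(y)\}$, so that it is the target of rank regression. It holds whenever $\operatorname{pr}(\epsilon_i>\epsilon_j)=1/2$ for all $i\ne j$. It also holds without any linear model if $\beta^*$ is defined as such a minimizer.

**Theorem 2.** *Let the errors be independent with continuous distribution functions, and let $Q>0$. For every $c>\sqrt3$,*
$$\operatorname{pr}\big(\Psi^d(S_n-ES_n)>cQ\big)\le\alpha_0+\frac C{\sqrt n}+\frac{Cn\tau^3\ell_g^{7/2}}{(c-\sqrt3)^3Q^3}.$$

The last term measures the influence of single observations. Under the design condition (A1) below, it is $O\big((\ell_g^7/n)^{1/2}\big)$. The next theorem needs no such condition.

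**Theorem 3.** *For every $c>2$,*
$$\limsup_{n\to\infty}\ \sup\ \operatorname{pr}\big(\Psi^d(S_n-ES_n)>cQ\big)\le3\alpha_0,$$
$$\limsup_{n\to\infty}\ \sup\ \operatorname{pr}\big(\Psi^d(S_n-ES_n)>c\bar Q\big)\le\alpha_0 .$$
*The suprema run over all $p$, designs, groups and weights, and all independent errors with continuous distribution functions.*

### 2.3 Bound on Estimation Error

Let $\beta^*\neq0$, let $\Omega$ be the union of the groups on which it is nonzero, and let $\Psi_\Omega$ be the part of $\Psi$ belonging to those groups.

**Assumption 1.** The following hold with fixed constants $b_1,\dots,b_4>0$ and $\bar c\ge1$.

- **(A1) Design.** The weights are $w_l=|\mathcal G_l|^{1/2}$, and $|X_{ij}|\le b_1$. Moreover, $\|X\gamma\|_2^2\ge b_2n\|\gamma\|_2^2$ whenever $\Psi(\gamma)\le\bar c\,\Psi_\Omega(\gamma)$.
- **(A2) Errors.** The errors are independent with continuous distribution functions, and $ES_n=0$. For $i\ne j$, the difference $\epsilon_i-\epsilon_j$ has a density that is at least $b_3$ on $[-b_4,b_4]$.

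These parallel the conditions of Lin et al. (2025), with $ES_n=0$ replacing the assumption of a common error law.

**Theorem 4.** *Let $c_0>\sqrt3$, and let Assumption 1 hold with $\bar c=4c_0/(c_0-\sqrt3)$. Suppose that $g\to\infty$ and $\ell_g^7+|\Omega|^2\ell_g=o(n)$. With probability at least $1-\alpha_0-o(1)$, every solution of (1) with parameter (2) satisfies*
$$b_2\|\hat\beta-\beta^*\|_2^2\le\frac1n\|X(\hat\beta-\beta^*)\|_2^2\le C_1\frac{|\Omega|\,\ell_g}n,$$
*where $C_1$ depends only on $c_0,\alpha_0,b_1,b_2,b_3$.*

The proof is in Appendix A. The value $\sqrt3$ cannot be lowered, by Theorem 5.

## 3 Comparison with the Simulated Score

### 3.1 Linearization in an Arbitrary Seminorm

Lemmas 1(i), 1(ii) and 2 hold for every seminorm $N$ on $\mathbb R^n$, with $\mu=EN(V)$.

**Lemma 1.**

*(i) If a centered variable $A_1$ takes values in an interval of length $a$, then $A_1\le_{cx}aV_1$. Hence $EN(A)\le a\mu$ if $A$ has independent coordinates of this kind.*

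*(ii) For all $x$, $N(x)\le3\mu\|x\|_2$.*

*(iii) For the seminorm of a design, $\frac13\max_l\|M_l\|_F\le\mu\le C\tau\sqrt{n\ell_g}$.*

*Proof.* (i) The variable $A_1$ is dominated in convex order by the centered law on the two endpoints. This is the law of $a(B-u)$ for some $u\in[0,1]$, where $B=\mathbb I\{V_1>1-2u\}$. Now $B-u=E(V_1\mid B)$, so Jensen's inequality applies. For the vector statement, replace one coordinate at a time.

(ii) For any matrix $M$, we have $E\|MV\|_2^2=\|M\|_F^2/3$ and $E\|MV\|_2^4\le3(E\|MV\|_2^2)^2$. Hölder's inequality gives $E\|MV\|_2\ge\|M\|_F/3$. Apply this to a linear functional that supports $N$ at $x$.

(iii) The lower bound was just shown. Each $\|M_lV\|_2$ has mean at most $\tau\sqrt n$ and changes by at most $2\tau$ when one coordinate changes. The bounded differences inequality and a union bound give the upper bound. $\square$

Let $F_i$ be the distribution function of $\epsilon_i$, and let $H=n^{-1}\sum_iF_i$. Replacing each $\epsilon_i$ by $H(\epsilon_i)$ almost surely preserves the ranks. Throughout this section we may thus assume that
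$$\epsilon_i\in[0,1],\qquad \frac1n\sum_jF_j(t)=t\quad(0\le t\le1).\tag{4}$$
Write $F(t)=(F_1(t),\dots,F_n(t))^\top$, and define
$$Z=\frac{\xi-E\xi}{2n},\qquad \psi_i(t)=te_i-\frac{F(t)}n,\qquad Y=\sum_i[\psi_i(\epsilon_i)]_c .$$
Then $\Psi^d(S_n-ES_n)=2N(Z)$, and $Y$ is the projection of $Z$ in the sense of Hájek (1968).

**Lemma 2.** *(i) $EN(Z-Y)\le32\mu/\sqrt n$. (ii) $\operatorname{Cov}(Y)\preceq I/4$.*

*Proof.* (i) Let $\phi_j(t)=\mathbb I\{\epsilon_j<t\}-F_j(t)$ and $h_{ij}=\phi_j(\epsilon_i)-\int\phi_j\,dF_i$. For $i\ne j$,
$$[\mathbb I\{\epsilon_j<\epsilon_i\}]_c=[F_j(\epsilon_i)]_c-[F_i(\epsilon_j)]_c+h_{ij}.$$
Sum over $j\ne i$. The first two terms on the right cancel when $j=i$, so (4) gives
$$n(Z-Y)=\sum_{i\ne j}h_{ij}e_i=4E_S\sum_{i\in S}\sum_{j\notin S}h_{ij}e_i,$$
where $S$ is a uniformly random subset of $\{1,\dots,n\}$.

Given $S$ and $(\epsilon_j)_{j\notin S}$, the last double sum has independent centered coordinates. Each lies in an interval of length $2\Delta_S$, where $\Delta_S=\sup_t|\sum_{j\notin S}\phi_j(t)|$. Symmetrization and Doob's inequality give $E\Delta_S\le4\sqrt n$. The claim follows from Lemma 1(i).

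(ii) By (4), $\langle x,\psi_i(t)\rangle=n^{-1}\sum_j(x_i-x_j)F_j(t)$. Also $n^{-1}\sum_j|F_j(t)-F_j(1/2)|=|t-1/2|\le1/2$. The Cauchy–Schwarz inequality yields
$$\operatorname{Var}\langle x,Y\rangle\le\sum_iE\langle x,\psi_i(\epsilon_i)-\psi_i(\tfrac12)\rangle^2\le\frac1{2n}\sum_{i\ne j}(x_i-x_j)^2\pi_{ij},$$
where $\pi_{ij}$ is the probability that $\epsilon_j$ lies between $1/2$ and $\epsilon_i$.

Put $u_i=F_i(1/2)$ and $u_i'=1-u_i$. Then $\pi_{ij}+\pi_{ji}=u_iu_j+u_i'u_j'$, and $\sum_iu_i=\sum_iu_i'=n/2$. We have $\sum_{i,j}(x_i-x_j)^2u_iu_j\le n\sum_iu_ix_i^2$, and likewise for $u'$. Therefore
$$\operatorname{Var}\langle x,Y\rangle\le\frac1{4n}\sum_{i,j}(x_i-x_j)^2(u_iu_j+u'_iu'_j)\le\frac{\|x\|_2^2}4.\qquad\square$$

For i.i.d. errors, Lemma 2(i) reads
$$EN\big(\xi(V)/n-(V-\bar V\mathbf 1)\big)\le64\mu/\sqrt n.\tag{5}$$
Now let $N(\mathbf 1)=0$ and $\mu>0$, and put $t=Q+\mu/4$. By (5), $\operatorname{pr}(N(V)>t)\le1/3$ once $n$ exceeds an absolute constant $n_0$. Since $V$ is log-concave, Borell's (1974) lemma then gives $\operatorname{pr}(N(V)>st)\le\frac132^{-(s-1)/2}$ for $s\ge1$. Integrating, we get $\mu\le2t$, that is,
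$$Q\ge\mu/4\qquad(n\ge n_0).\tag{6}$$

We also use Anderson's (1955) inequality: if $U$ is symmetric and log-concave and $U'$ is independent of $U$, then $N(U)$ is stochastically at most $N(U+U')$.

### 3.2 Proof of Theorem 2

The following Gaussian approximation is proved in Appendix B.

**Lemma 3.** *Let $U$ be a sum of $n$ independent centered vectors $U_i$ with finite second moments and $N(U_i)\le4\tau$. Let $\Gamma$ be centered Gaussian with the covariance of $U$. For all $t$ and all $\delta>0$,*
$$\operatorname{pr}(N(U)>t+\delta)\le\operatorname{pr}(N(\Gamma)>t)+C\omega,\qquad\omega=n\tau^3\ell_g^{7/2}\delta^{-3}.$$
*The same holds with $U$ and $\Gamma$ exchanged.*

Take $\delta=(c-\sqrt3)Q/8$ and $t=\sqrt3Q/2$, so that the event in Theorem 2 is $\{N(Z)>t+4\delta\}$. By Lemma 1(iii), each of the remainders in Lemma 2(i) and (5) exceeds $\delta$ with probability at most
$$C\tau\ell_g^{1/2}/\delta\le C(\omega/n)^{1/3}\le C(\omega+n^{-1/2}).$$
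Write $\lesssim$ for inequality up to an additive error $C(\omega+n^{-1/2})$. Lemma 3 applies to both $Y$ and $V$. With $G$ standard Gaussian, Lemma 2(ii) and Anderson's inequality give
$$\begin{aligned}
\operatorname{pr}(N(Z)>t+4\delta)&\lesssim\operatorname{pr}(N(Y)>t+3\delta)\lesssim\operatorname{pr}(N(G/2)>t+2\delta)\\
&\le\operatorname{pr}(N(G/\sqrt3)>Q+2\delta)\lesssim\operatorname{pr}(N(V)>Q+\delta)\\
&\lesssim\operatorname{pr}(N(\xi^\circ/n)>Q)\le\alpha_0.\qquad\square
\end{aligned}$$

### 3.3 Proof of Theorem 3

For a general design, the score need not be close to Gaussian. We sort the observations into finitely many classes with similar laws. The class means are compared through Lemma 2(ii), and the deviations within classes through Lemma 1(i). To turn convex order into a tail bound, we use the following theorem of Mao et al. (2019).

**Lemma 4.** *A real random variable that is dominated in convex order by the uniform law on $[0,3]$ has the law of a sum of three, possibly dependent, uniform variables on $[0,1]$.*

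Consider any sequence of designs and error laws. If $\mu=0$, then $N\equiv0$ and there is nothing to prove, so we scale $N$ to have $\mu=1$. Then $N\le3\|\cdot\|_2$, and $Q\ge1/4$ for large $n$.

Fix $\eta>0$ with $1/\eta$ an integer. Let $\mathcal W(U,U')$ be the infimum of $EN(U-U')$ over all couplings, and write $U\approx U'$ if $\limsup_n\mathcal W(U,U')\le C\sqrt\eta$. This relation can be chained, and it is preserved by sums of independent vectors.

**Step 1: classes.** Write $Y=A-D$, where $A=[\epsilon]_c$ and $D=n^{-1}\sum_j[F(\epsilon_j)]_c$. By Lemmas 1(i) and 4, on an enlarged probability space we have
$$A=\tfrac13(V^1+V^2+V^3).$$
Here the quadruples $(\epsilon_i,V_i^1,V_i^2,V_i^3)$ are independent, and each $V^k$ has the law of $V$.

Cut $[0,1]$ and $[-1,1]$ into cells of length $\eta$, and label each quadruple by its four cells. Partition the indices into at most $K=K(\eta)$ classes, such that the laws of the labels within a class differ by at most $\eta$ in total variation. Call a class large if it has at least $\sqrt n$ members. Let $I_0$ be the union of the other classes, so $|I_0|\le K\sqrt n$. Let $P$ be the orthogonal projection onto the span of the indicators of the large classes.

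By (4), $ED_i^2\le1/n$. For $i,j$ in the same class,
$$E(D_i-D_j)^2\le\frac1n\int_0^1|F_i-F_j|\,dt\le\frac{2\eta}n .$$
Hence $E\|(I-P)D\|_2^2\le2\eta+o(1)$. Together with Lemma 2(i), this gives
$$Z\approx\tfrac13(U^1+U^2+U^3),\qquad U^k=(I-P)V^k+PY.\tag{7}$$

**Step 2: class means.** Let $T$ be a sum of independent centered vectors in the range of $P$, each of Euclidean norm at most $Cn^{-1/4}$, with $\operatorname{Cov}(T)\preceq aP$ for a bounded $a$. The dimension is at most $K$. Apply the Lindeberg–Feller theorem along subsequences on which the dimension is constant and the covariance converges. Since second moments are bounded, the $\mathcal W$-distance from $T$ to the Gaussian vector with the same covariance tends to zero.

Let $\Gamma$ and $\Gamma_1$ be centered Gaussian vectors, independent of $V$, with covariances $P/3$ and $\operatorname{Cov}(PY)$. Then $\mathcal W(PV,\Gamma)\to0$ and $\mathcal W(PY,\Gamma_1)\to0$. Since $PV=E(V\mid PV)$, we have $EN(\Gamma)\le1+o(1)$. Comparing Gaussian covariances, every $T$ as above satisfies
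$$EN(T)\le\sqrt{3a}+o(1).\tag{8}$$

**Step 3: separating the means from the deviations.** Fix $k$, and choose a representative in each large class. The cell of $V_i^k$ has the same law for every $i$. Conditionally on that cell, couple the cell of $\epsilon_i$ maximally with a cell drawn from the representative's conditional law. Draw $\epsilon_i'$ uniformly from the new cell, and independently draw $V_i'$ uniformly from the cell of $V_i^k$. On $I_0$, put $V_i'=V_i^k$.

Then $V'$ has the law of $V$. The pairs $(V_i',\epsilon_i')$ are independent, and identically distributed within each large class. Moreover,
$$|V_i^k-V_i'|\le\eta,\qquad E|\epsilon_i-\epsilon_i'|\le2\eta .$$

Define $W$ to be $\xi(V'_J)/|J|$ on each large class $J$, and $V'$ on $I_0$. Applying (5) to each large class gives $EN((I-P)V'-W)\le64Kn^{-1/4}$. Lemma 1(i) bounds $EN(V^k-V')$, and (8) bounds $EN(P(V^k-V'))$. Thus
$$EN\big((I-P)V^k-W\big)\le4\eta+o(1).\tag{9}$$

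Next put $T=\sum_{i\notin I_0}P[\psi_i(\epsilon'_i)]_c$. By (4), $\|F(s)-F(t)\|_2^2\le n|s-t|$. For a unit vector $x$, it follows that
$$\langle x,\psi_i(s)-\psi_i(t)\rangle^2\le2(x_i^2+n^{-1})|s-t|.$$
For $i\in I_0$ we have $Pe_i=0$, so $\|P\psi_i(t)\|_2^2\le1/n$. Hence $\operatorname{Cov}(PY-T)\preceq(8\eta+o(1))P$, and (8) gives
$$EN(PY-T)\le5\sqrt\eta+o(1).\tag{10}$$

The function $P\psi_i$ depends on $i$ only through its class. So $T$ and $PV'$ are functions of the unordered samples of pairs in the large classes. In contrast, $W$ depends only on the ranks of $V'$ within those classes and on $V'_{I_0}$. Therefore $W$ is independent of $(T,PV')$. From (5), (9), (10) and Step 2 we obtain
$$U^k\approx W+T\approx(I-P)V+\Gamma_1,$$
$$\xi^\circ/n\approx V'\approx W+PV'\approx(I-P)V+\Gamma .$$

**Step 4: comparison.** By Lemma 2(ii), $\operatorname{Cov}(\Gamma_1)\preceq P/4\preceq\operatorname{Cov}(\Gamma)$. The vector $(I-P)V+\Gamma_1$ is symmetric and log-concave. By Anderson's inequality, its seminorm is stochastically at most that of $(I-P)V+\Gamma$.

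The seminorm of the average in (7) is at most $\max_kN(U^k)$. A union bound and Markov's inequality give, for each fixed $\delta>0$,
$$\limsup_n\operatorname{pr}(N(Z)>Q+\delta)\le3\alpha_0+C\sqrt\eta/\delta .$$
Using convexity of $(N-Q)_+$ in place of the union bound gives
$$E(N(Z)-Q)_+\le\alpha_0(\bar Q-Q)+C\sqrt\eta+o(1).$$
Let $\eta\to0$ and take $\delta=(c-2)/8$. Since $cQ/2\ge Q+\delta$, the first claim follows. Since $c\bar Q/2-Q\ge\bar Q-Q+\delta$, the second follows from Markov's inequality. $\square$

## 4 Sharpness of the Safety Factors

All groups in this section are singletons with unit weights.

### 4.1 Arbitrary Designs

A general rank loss replaces $\xi_i$ by $\varphi(R_i/(n+1))$, where $R_i$ is the rank of $\epsilon_i$ and $\varphi$ is a score function (Jaeckel, 1972; Tu et al., 2026). It can be tuned by the same simulation.

**Proposition 1.** *Let $c<2$.*

*(i) There are designs with $p\le n$ and independent centered Gaussian errors for which $\operatorname{pr}(\Psi^d(S_n)>c\bar Q)\to1$.*

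*(ii) For every continuous, nondecreasing and nonconstant $\varphi:[0,1]\to\mathbb R$, there are designs and independent continuous errors for which the corresponding score has mean zero and $\operatorname{pr}(\Psi^d(S_n)>c\bar Q)\to1$.*

*Proof.* Let $m=\lfloor\log_2n\rfloor$.

(i) As columns, take the centered versions of all $2^m$ sign vectors supported on the first $m$ observations. Then $\Psi^d(S_n)$ is a fixed multiple of $(mn)^{-1}\sum_{i\le m}|\xi_i|$. Under a uniform permutation, this bounded quantity tends to $1/2$ in probability, so its tail mean also tends to $1/2$.

Give the first $m$ errors standard deviation $n$, and the others standard deviation $1$. With probability tending to one, each of the first $m$ errors is larger in magnitude than all of the last $n-m$. The same quantity then tends to $1$.

(ii) Let $J$ and $J'$ be disjoint sets of size $m$, and use the columns
$$(e_i-\mathbf 1_J/m)-(e_k-\mathbf 1_{J'}/m),\qquad i\in J,\ k\in J'.$$
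On $J$, let the errors be uniform on $[2,3]$ with probability $m^{-1/2}$, and uniform on $[-3,-2]$ otherwise. Use the reflected law on $J'$, and the uniform law on $[-1,1]$ elsewhere. Exchangeability within $J$ and within $J'$ makes the score centered.

Put $a=\varphi(1)-\varphi(0)$. With probability tending to one, both sets contain an error of the rare kind, and such errors form a vanishing fraction of each set. The largest contrast of the scores therefore tends to $2a$. Under a uniform permutation, the two set averages have the same limit, so every contrast is at most $a+o_P(1)$ in absolute value, uniformly. The contrasts are bounded, so the tail mean is at most $a+o(1)$. $\square$

Thus the Wilcoxon loss attains the smallest universal safety factor among these rank losses. In example (i) with $\beta^*=0$, rule (2) with $c_0<2$ selects a false variable with probability tending to one.

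### 4.2 Bounded Designs

Fix $\vartheta\in(0,1)$ and $M>1$. Let the errors be independent and centered Gaussian, with standard deviation $M$ on the first $m=\lfloor\vartheta n\rfloor$ observations and $1$ on the rest. Define $\kappa=\kappa(\vartheta,M)>0$ by
$$\kappa^2=\vartheta^2+\frac{12}\pi\vartheta(1-\vartheta)\arcsin\frac M{\sqrt{2M^2+2}}+\frac6\pi(1-\vartheta)^2\arcsin\frac{M^2}{M^2+1}.$$
For example, $\kappa(0.5,2)\approx1.16$ and $\kappa(0.1,5)\approx1.51$. As $\vartheta\to0$ and $M\to\infty$, we have $\kappa\to\sqrt3$.

**Theorem 5.** *Let $0<c_0<\kappa(\vartheta,M)$. There are constants $a,\eta_0>0$ and designs with $p=\lceil n^a\rceil$ that have the following two properties.*

*(i) For any fixed $\bar c$ and $|\Omega|$, Assumption 1 holds for all large $n$.*

*(ii) Whatever $\beta^*$ is, with probability tending to one every solution of (1) with parameter (2) satisfies*
$$\frac1n\|X(\hat\beta-\beta^*)\|_2^2\ge\eta_0 .$$

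The mechanism is akin to the noise barrier of Bellec (2018) for least squares: so many columns are over-correlated with the score that the residuals must move far from the errors.

*Proof.* Let $x_1,x_2,\dots$ have independent fair signs in their first $m$ coordinates and zeros elsewhere. The columns of $X$ are the centered versions of $x_1,\dots,x_p$. Centering does not affect inner products with score vectors.

Hoeffding's inequality shows that $X^\top X/n-\vartheta I$ tends to zero in probability, uniformly over its entries. On the cone in (A1) we have $\|\gamma\|_1^2\le\bar c^2|\Omega|\|\gamma\|_2^2$, so (A1) holds with $b_1=2$ and $b_2=\vartheta/2$. Condition (A2) is immediate. We prove (ii) for the random design, and Fubini's theorem then supplies deterministic designs.

Choose $c_0<k_1<k_2<k_3<\kappa$ and $a>1/(1-k_2^2/k_3^2)$. Put $t=(2mn^2\log p/3)^{1/2}$.

*The simulated score.* We have $\sum_{i\le m}(\xi_i^\circ)^2=(1+o_P(1))mn^2/3$. By Hoeffding's inequality and a union bound, $\max_{j\le p}|\langle x_j,\xi^\circ\rangle|\le k_1t/c_0$ with probability tending to one. Hence $n(n-1)\lambda^*/2\le k_1t$ with probability tending to one over the design.

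Let $\hat\epsilon=y-X\hat\beta$. The optimality conditions give numbers $s_{ij}=-s_{ji}\in\partial|\cdot|(\hat\epsilon_i-\hat\epsilon_j)$ such that $\hat\xi_i=\sum_js_{ij}$ satisfies
$$\max_{j\le p}|\langle x_j,\hat\xi\rangle|\le k_1t.\tag{11}$$

*The actual score.* Let $\epsilon'$ and $\epsilon''$ be independent draws from the mixture of the two error laws, with weights $\vartheta$ and $1-\vartheta$. By the Glivenko–Cantelli theorem and the arcsine formula for Gaussian signs,
$$\frac1{mn^2}\sum_{i\le m}\xi_i^2\longrightarrow E\{\operatorname{sign}(\epsilon_1-\epsilon')\operatorname{sign}(\epsilon_1-\epsilon'')\}=\frac{\kappa^2}3$$
in probability.

We use Kolmogorov's converse inequality (Ledoux and Talagrand, 1991, Lemma 8.1). For independent fair signs $\sigma_i$, it gives
$$\operatorname{pr}\Big(\sum_i\sigma_iv_i>u\Big)\ge\exp\Big(-\frac{(1+o(1))u^2}{2\|v\|_2^2}\Big)$$
whenever $u/\|v\|_2\to\infty$ and $u\|v\|_\infty/\|v\|_2^2\to0$.

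Condition on $\epsilon$, outside an event of vanishing probability. The events $B_j=\{\langle x_j,\xi\rangle>k_2t\}$ are then independent, with common probability $\pi_n\ge p^{-k_2^2/k_3^2}$. Since $p\pi_n/n\to\infty$, at least $n$ of $B_1,\dots,B_p$ occur with probability tending to one.

Let $\bar x$ be the average of the first $n$ vectors $x_j$ for which $B_j$ occurs, and let $z=E(x_1\mid B_1)$. Jensen's inequality gives
$$e^{\|z\|_2^2}\le E\big(e^{\langle z,x_1\rangle}\mid B_1\big)\le e^{\|z\|_2^2/2}/\pi_n,$$
so $\|z\|_2^2\le2\log p$. Also $E\|\bar x-z\|_2^2\le m/n\le1$. Thus $\|\bar x\|_2\le2\sqrt{\log p}$ with probability tending to one. By (11), $\langle\bar x,\xi-\hat\xi\rangle\ge(k_2-k_1)t$, whence
$$\|\xi-\hat\xi\|_2^2\ge(k_2-k_1)^2mn^2/6.\tag{12}$$

*From scores to fitted values.* Fix $\eta>0$ with $16\eta<(k_2-k_1)^2\vartheta/6$, and suppose that $\|\hat\epsilon-\epsilon\|_2^2<\eta^3n$. Then at most $\eta n$ indices have $|\hat\epsilon_i-\epsilon_i|>\eta$. With probability tending to one, at most $2\eta n^2$ ordered pairs have $|\epsilon_i-\epsilon_j|\le2\eta$.

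Consequently $s_{ij}=\operatorname{sign}(\epsilon_i-\epsilon_j)$ for all but $4\eta n^2$ ordered pairs. This gives
$$\|\xi-\hat\xi\|_2^2\le2n\|\xi-\hat\xi\|_1\le16\eta n^3,$$
which contradicts (12) for large $n$. Take $\eta_0=\eta^3$. $\square$

## 5 Conclusion

Simulation-based tuning of rank regression survives heteroscedasticity at a fixed price. The threshold for the safety factor is $\sqrt3$ on bounded designs, where it separates the usual error rate from inconsistency in prediction. Over all designs, the threshold for dominating the score is $2$.

Three refinements remain open. We do not know whether $\xi-E\xi\le_{cx}2\xi^\circ$ holds at every $n$ for all independent errors; without symmetry, our result for the constant $2$ is asymptotic. We have not determined whether the factor $3$ in Theorem 3 can be removed. The boundary case $c_0=\sqrt3$ is also not covered.

## Appendix A: Proof of the Error Bound (Theorem 4)

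Once Theorem 2 is available, we can follow the localization argument of Wang et al. (2020) and Lin et al. (2025). In this appendix, $C'$ may depend on $c_0,\alpha_0,b_1$.

**The tuning parameter.** By (A1), $\tau\le2b_1/(n-1)$. Applying the eigenvalue condition to $e_j$, $j\in\Omega$, gives $\|M_l\|_F\ge2\sqrt{b_2/n}$ for an active group. Lemma 1(iii), (5), (6) and Markov's inequality then yield, for large $n$,
$$\tfrac16\sqrt{b_2/n}\le Q\le C'\sqrt{\ell_g/n}.$$
Put $c=(c_0+\sqrt3)/2$. By Theorem 2, $\Psi^d(S_n)\le(c/c_0)\lambda^*$ with probability at least $1-\alpha_0-o(1)$. We work on this event.

**The cone.** Let $L_0(\gamma)=L(X\gamma-\epsilon)-L(\epsilon)$, and let $\mathcal C$ be the set of $\gamma$ with
$$L_0(\gamma)+\lambda^*\{\Psi(\beta^*+\gamma)-\Psi(\beta^*)\}\le0.\tag{13}$$
This convex set contains $0$ and $\hat\beta-\beta^*$. The first term in (13) is at least $-(c/c_0)\lambda^*\Psi(\gamma)$, and the second is at least $\lambda^*\{\Psi(\gamma)-2\Psi_\Omega(\gamma)\}$. Hence every $\gamma\in\mathcal C$ satisfies $\Psi(\gamma)\le\bar c\,\Psi_\Omega(\gamma)$. This proves the first inequality of the theorem.

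Set $r=(C_1|\Omega|\ell_g/n)^{1/2}$ and $\rho=\bar c(|\Omega|/b_2)^{1/2}r$, so that $\rho\to0$. If the second inequality fails, some $\gamma\in\mathcal C$ has $\|X\gamma\|_2^2=nr^2$. Since $\Psi_\Omega(\gamma)\le|\Omega|^{1/2}\|\gamma\|_2$, it also has $\Psi(\gamma)\le\rho$.

**Curvature.** For large $n$ we have $|(X_i-X_j)^\top\gamma|\le2b_1\rho\le b_4$. On $[-b_4,b_4]$, the function $u\mapsto E(|\epsilon_i-\epsilon_j-u|-|\epsilon_i-\epsilon_j|)$ has second derivative at least $2b_3$. The linear terms sum to $\langle ES_n,\gamma\rangle=0$. Therefore
$$EL_0(\gamma)\ge\frac{b_3}{n(n-1)}\sum_{i\ne j}\{(X_i-X_j)^\top\gamma\}^2\ge2b_3r^2 .$$

**Fluctuation.** Let $\Delta=\sup_{\Psi(\gamma)\le\rho}|L_0(\gamma)-EL_0(\gamma)|$. Write $L_0$ as an average over matchings $\mathcal M$ of $\lfloor n/2\rfloor$ disjoint pairs. The terms within a matching are independent. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give
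$$E\Delta\le\frac{4\rho}{\lfloor n/2\rfloor}\max_{\mathcal M}E\Psi^d\Big(\sum_{\{i,j\}\in\mathcal M}\sigma_{ij}(X_i-X_j)\Big)\le C'\rho\sqrt{\ell_g/n},$$
where the $\sigma_{ij}$ are independent fair signs, and the last step is as in Lemma 1(iii). Changing one error changes $\Delta$ by at most $8b_1\rho/n$. Thus $\Delta\le C'\rho\sqrt{\ell_g/n}$ with probability at least $1-1/g$.

Inequality (13) now implies
$$2b_3r^2\le\Delta+\lambda^*\rho\le C'\bar c\,(b_2C_1)^{-1/2}r^2,$$
which is false when $C_1$ is large enough. $\square$

## Appendix B: Proof of the Gaussian Approximation (Lemma 3)

We use Lindeberg replacement with a smoothed maximum; compare Chernozhukov et al. (2013). Let $\theta=2\ell_g/\delta$ and
$$N_\theta(x)=\frac1\theta\log\sum_{l=1}^g\exp\sqrt{1+\theta^2\|M_lx\|_2^2}.$$
Then $N\le N_\theta\le N+\delta/2$. For $k=1,2,3$, the $k$th derivative of each square root in direction $h$ is at most $C\theta^kN(h)^k$ in absolute value. By the chain rule, that of $N_\theta$ is at most $C\theta^{k-1}N(h)^k$.

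Fix a smooth nondecreasing function $u$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The function $f=u(2(N_\theta-t)/\delta-1)$ satisfies
$$\mathbb I\{N>t+\delta\}\le f\le\mathbb I\{N>t\},\qquad|D^3f(x)[h,h,h]|\le C\ell_g^2\delta^{-3}N(h)^3 .$$

Let the $\Gamma_i$ be independent centered Gaussian vectors with the covariances of the $U_i$. Since $E\|M_l\Gamma_i\|_2^2\le16\tau^2$ for each $l$, Gaussian concentration and a union bound give $EN(\Gamma_i)^3\le C\tau^3\ell_g^{3/2}$. Replace the $U_i$ by the $\Gamma_i$ one at a time. The Taylor terms of orders one and two cancel, leaving
$$|Ef(U)-Ef(\Gamma)|\le Cn\tau^3\ell_g^{7/2}\delta^{-3}.$$
Both inequalities follow. $\square$
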